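# A Short Proof of the Noise Calibration for User-Level Privacy-Preserving Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In user-level private federated learning, each terminal perturbs its model before uploading it. The main theorem of Wei *et al.* states that Gaussian noise of standard deviation $\Delta\sqrt{2qT\ln(1/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-local differential privacy over $T$ rounds at sampling ratio $q$. We give a short proof with the same constant, in which one integration by parts replaces both their comparison of moments and their approximate expansion. The statement is false without restrictions on the parameters, so we prove it under explicit conditions. If the original assumption "$\ll1$" is read as "$\le1/10$", these conditions cover every case treated by the original argument, except where both $q>0.9$ and $\delta<10^{-100}$. That corner contains counterexamples. We also give a corrected formula that holds for all parameters, even when the server sees who participates.

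**Index Terms**—Federated learning, differential privacy, moments accountant, sampled Gaussian mechanism.

## 1 Introduction

Federated learning (FL) lets many mobile terminals (MTs) train one model while their data stay on the devices. The uploaded parameters can still reveal those data to a curious server. In the user-level differential privacy (UDP) algorithm of Wei *et al.* [1], each MT therefore adds Gaussian noise before uploading. Their main theorem [1, Theorem 1], on which the rest of their analysis is built, asserts that the standard deviation (STD)

$$\sigma=\frac{\Delta\sqrt{2qTL}}{\epsilon},\qquad L=\ln\frac1\delta, \tag{1}$$

guarantees $(\epsilon,\delta)$-local differential privacy (LDP).

Such results are usually proved with the moments accountant [2], [3]. Its difficult step is to bound two moments of the likelihood ratio between a Gaussian and a Gaussian mixture. The work in [1] orders the two moments by reflecting an integral and differentiating several auxiliary functions. It then expands the larger moment binomially and approximates the result.

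The closest earlier work is [4], which obtained the same ordering from a reflection and a two-point inequality. It also proved a closed-form bound for $q\le1/5$, $\sigma\ge4\Delta$ and restricted orders, by splitting the integral and treating three cases. The work in [5] gives analytic bounds for general mechanisms through Taylor's theorem and a case analysis. More recently, [6] formalized a rougher bound based on convexity, [7] calibrated noise against membership inference from the second moment alone, and [8] treated fixed-size batches.

Formula (1) cannot be proved for all parameters. Gaussian calibrations proportional to $1/\epsilon$ are known to fail for large $\epsilon$ [9], [10], and (1) already fails at one of the experimental settings of [1]. The proof in [1] makes a smallness assumption that its statement omits. We prove the theorem, with its constant unchanged, under explicit conditions that make this assumption precise.

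Our contributions are the following.

- We derive both the ordering of the moments and a closed-form bound from a single identity, for every $q$ and $\sigma$. No expansion, splitting of integrals or case analysis is needed.
- We deduce (1) in a few lines, without approximation or optimization over the order of the moment.
- We show that restrictions of this kind are unavoidable, and we give a corrected STD that needs none.

Section 2 fixes the setting, and Section 3 contains the whole proof. Section 4 examines the range of validity. Section 5 records the consequence for convergence, and Section 6 concludes.

**Table 1. Main notation** (the index of the MT is omitted)

| Symbol | Meaning |
|---|---|
| $U$, $K$ | Numbers of all MTs and of MTs chosen per round |
| $q=K/U\in(0,1]$ | Sampling ratio |
| $T\ge1$ | Number of rounds |
| $\epsilon>0$, $\delta\in(0,1)$ | Privacy parameters, with $L=\ln(1/\delta)$ |
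| $\Delta$, $\sigma$ | Sensitivity bound and noise STD |
| $\lambda$ | Order of the moment, a positive real number |

## 2 Preliminaries

This section recalls the algorithm, the observer and the privacy criterion.

### 2.1 Federated Learning

In each round, a fresh uniformly random set of $K$ MTs is chosen. A chosen MT with dataset $\mathcal D$ receives the model $\boldsymbol w$ and uploads

$$\boldsymbol w-\frac{\eta}{|\mathcal D|}\sum_{x\in\mathcal D}\boldsymbol g(x,\boldsymbol w)+\mathcal N(0,\sigma^2\mathbf I),$$

where each gradient $\boldsymbol g(x,\boldsymbol w)$ is clipped to norm at most $C$. Two datasets are adjacent if one is obtained from the other by replacing a sample. This changes one summand, so the mean of the upload moves by at most $\Delta=2\eta C/|\mathcal D|$. Any smaller valid sensitivity bound may be used as $\Delta$ instead.

### 2.2 Threat Model

The observer sees a transcript $(o_1,\dots,o_T)$, whose laws under two adjacent datasets are $P$ and $P'$. We distinguish two models. In both, the vectors $a$ and $v$ may depend on the past, and $\|v\|\le\Delta$.

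*Mixture model.* Given the past, the two laws of $o_t$ are, in either order,

$$\nu_0=\mathcal N(a,\sigma^2\mathbf I),\qquad \nu_1=(1-q)\nu_0+q\,\mathcal N(a+v,\sigma^2\mathbf I).$$

This is the model in which [1, Section 3.2] defines the privacy loss, with $a=0$ and $v=\Delta$. It is the setting of Theorem 1.

*Visible model.* With probability $1-q$ the MT is seen to be absent. Otherwise the two laws are $\mathcal N(a,\sigma^2\mathbf I)$ and $\mathcal N(a+v,\sigma^2\mathbf I)$. This describes a server that knows who uploads. The chosen set and the other uploads have the same conditional law under both datasets, so they cancel from the likelihood ratio.

The two models coincide when $q=1$.

### 2.3 Local Differential Privacy

**Definition 1.** An MT has $(\epsilon,\delta)$-LDP if, for every ordered pair of adjacent datasets and every event $S$,

$$P(S)-e^\epsilon P'(S)\le\delta. \tag{2}$$

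For two densities $\nu,\nu'$ with the same support, the moment of order $\lambda$ is $D_{\nu,\nu'}=\mathbb E_{\nu'}(\nu/\nu')^{\lambda+1}$.

## 3 Privacy Analysis

We first bound the moments of one round and then calculate the noise for $T$ rounds.

### 3.1 Bound of the Moment

Put $m=\|v\|/\sigma$. Under $\nu_0$, let $Z\sim\mathcal N(0,1)$ be the standardized noise in the direction of $v$. The likelihood ratio $\nu_1/\nu_0$ is

$$X=1-q+qR,\qquad\text{where } R=e^{mZ-m^2/2}\ \text{ and }\ \mathbb ER^p=e^{p(p-1)m^2/2}. \tag{3}$$

Hence $D_{\nu_1,\nu_0}=\mathbb EX^{\lambda+1}$ and $D_{\nu_0,\nu_1}=\mathbb EX^{-\lambda}$.

**Lemma 1.** *For all $q\in(0,1]$, $m\ge0$ and real $\lambda\ge1$,*

$$\mathbb EX^{-\lambda}\le\mathbb EX^{\lambda+1}\le\Big(1+q^2\big(e^{\lambda m^2}-1\big)\Big)^{(\lambda+1)/2}. \tag{4}$$

*Proof.* For real $p$, let $f_p(m)=\mathbb EX^p$, so that $f_p(0)=1$. Differentiate in $m$ and integrate by parts, using $\mathbb E[Zg(Z)]=\mathbb E g'(Z)$ with $g=RX^{p-1}$:

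$$f_p'(m)=pq\,\mathbb E\big[(Z-m)RX^{p-1}\big]=p(p-1)\,mq^2\,\mathbb E\big[X^p(R/X)^2\big]. \tag{5}$$

Both steps are legitimate because $qR\le X\le1+R$, so all integrands grow at most exponentially in $|Z|$, locally uniformly in $m$.

The factor $p(p-1)$ is the same for $p=-\lambda$ and $p=\lambda+1$. As functions of $Z$, both $(R/X)^2$ and $X^{\lambda+1}$ are nondecreasing, while $X^{-\lambda}$ is nonincreasing. Two nondecreasing functions of one variable have nonnegative covariance (Chebyshev), so

$$\frac{f_{-\lambda}'}{f_{-\lambda}}\le\lambda(\lambda+1)\,mq^2\,\mathbb E(R/X)^2\le\frac{f_{\lambda+1}'}{f_{\lambda+1}}.$$

Integrating from $0$ gives the first inequality.

For $p=\lambda+1\ge2$, Hölder's inequality gives

$$\mathbb E[R^2X^{p-2}]\le(\mathbb ER^p)^{2/p}f_p^{1-2/p}=e^{\lambda m^2}f_p^{1-2/p}.$$

By (5), $(f_p^{2/p})'\le2\lambda mq^2e^{\lambda m^2}$. Integrating from $0$ gives the second inequality. ∎

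The first inequality in (4) is [1, Lemma 1], proved earlier in [4, Section 3.1]. The second is the special case of Nelson's hypercontractive inequality [11] for a constant plus an exponential, and the idea of differentiating a norm along a Gaussian flow comes from that subject [12]. The proof above uses none of these results. We have not seen the upper bound stated for the sampled Gaussian mechanism.

### 3.2 User-level Noise Calculation

The next lemma is standard. It combines the composition rule of [2], [3] with a slightly weakened form of the tail bound of [13], [14].

**Lemma 2.** *Let $\lambda>0$. Suppose that in every round, given any past, both moments of order $\lambda$ are at most $B$. Then for every event $S$,*

$$P(S)-e^\epsilon P'(S)\le\frac{B^Te^{-\lambda\epsilon}}{\max\{1,e\lambda\}}. \tag{6}$$

*Proof.* The ratio $\Lambda=dP/dP'$ is the product of the conditional ratios. Integrating out the rounds from last to first gives $\mathbb E_{P'}\Lambda^{\lambda+1}\le B^T$. For $y>0$ we have $y-1\le y^{\lambda+1}$. Since $\ln x\le x/e$, we also have $y-1\le y\ln y\le y^{\lambda+1}/(e\lambda)$. Put $y=e^{-\epsilon}\Lambda$, multiply by $e^\epsilon$, and integrate over $S$ with respect to $P'$. ∎

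**Theorem 1.** *In the mixture model, the STD (1) guarantees $(\epsilon,\delta)$-LDP whenever*

$$\epsilon\le\min\{qT,\,2L\} \tag{7}$$

*and*

$$q^{1/4}\,(L+\epsilon/2)\le L+\ln(2eL/\epsilon). \tag{8}$$

*Proof.* Take $\lambda=2L/\epsilon\ge1$. By (1) and (7), $\lambda m^2\le u:=\epsilon/(qT)\le1$.

The function $(e^s-1)/s^{8/5}$ decreases on $(0,1]$. Indeed, its derivative has the sign of $s-\frac85(1-e^{-s})$, which is convex, zero at $0$ and negative at $1$. Comparing its values at $q^{5/4}u$ and $u$ gives

$$1+q^2(e^u-1)\le\exp(q^{5/4}u).$$

By Lemma 1 we may take $B=\exp\big(q^{5/4}u(\lambda+1)/2\big)$. By (8),

$$B^T=\exp\big(q^{1/4}(L+\epsilon/2)\big)\le e\lambda\,e^{L}.$$

Since $\lambda\epsilon=2L$, the right side of (6) is at most $e^{-L}=\delta$. ∎

Condition (8) holds in particular if

$$\epsilon e^{\epsilon/2}\le2eL\qquad\text{or}\qquad q\le1-2\epsilon/L. \tag{9}$$

For the first alternative use $q\le1$, and for the second use $q^{1/4}\le1-\epsilon/(2L)$. For example, (1) is valid whenever $\delta\le10^{-3}$ and $\epsilon\le\min\{4,qT\}$. The order $\lambda=2L/\epsilon$ is a familiar choice for moments of Gaussian type; see, e.g., [8].

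## 4 Range of Validity

We now compare Theorem 1 with the statement in [1], show why it needs conditions, and then remove them by changing the STD.

### 4.1 The Original Assumption

The proof in [1] assumes that $\lambda\Delta^2/(2\sigma^2)\ll1$ for $\lambda\in[1,T]$. It applies the resulting estimate at an order that equals $2L/\epsilon-1/2$ under (1). The regime it treats is therefore

$$1\le\frac{2L}{\epsilon}-\frac12\le T,\qquad \gamma:=\frac{T\Delta^2}{2\sigma^2}=\frac{\epsilon^2}{4qL}\ll1. \tag{10}$$

**Corollary 1.** *Assume (10) with $\gamma\le1/10$. In the mixture model, (1) guarantees $(\epsilon,\delta)$-LDP if at least one of $\delta\ge10^{-100}$, $q\le0.9$ and $\gamma\le1/L$ holds.*

*Proof.* The order $\lambda=2L/\epsilon$ lies in $[1,3T/2]$. Thus $\epsilon/(qT)=2\gamma\lambda/T\le3\gamma<1$, and (7) holds. Also $\lambda=\epsilon/(2q\gamma)\ge5\epsilon$.

The first alternative in (9) reads $e^{\epsilon/2-1}\le\lambda$. It is clear for $\epsilon\le2$. It holds on $[2,9.6]$ because $e^{\epsilon/2-1}-5\epsilon$ is convex and negative at both endpoints.

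If $\epsilon>9.6$, then $L\ge2.5\epsilon^2>100\ln10$ and $\gamma L>1$, so the hypothesis forces $q\le0.9$. Since $2\epsilon/L\le0.8/\epsilon<0.1$, the second alternative in (9) holds. ∎

In particular, for every $\delta$, the theorem of [1] holds throughout (10) once $\gamma\le\min\{1/10,1/L\}$.

### 4.2 Necessity of Restrictions

**Proposition 1.** *In both models, (1) fails to guarantee $(\epsilon,\delta)$-LDP in each of the following cases:*

1. *$q=1$, $\epsilon=20$, $\delta=10^{-3}$ and any $T$;*
2. *$q=1$, $\epsilon=4\ln L$, $T=\lceil L\rceil$ and $L$ sufficiently large;*
3. *$T=1$, $\epsilon=1$, $\delta=q/2$ and $q$ sufficiently small.*

*Proof.* Work in one dimension with $v=\Delta$ in every round, and let $P$ be the shifted law. This shift arises from the loss $xw$ when one sample $x$ changes from $C$ to $-C$.

If $q=1$, then $\ln\Lambda\sim\mathcal N(r^2/2,r^2)$ under $P$, where $r=\epsilon/\sqrt{2L}$. For $h>0$, the event $S=\{\ln\Lambda>\epsilon+h\}$ satisfies $P'(S)\le e^{-\epsilon-h}P(S)$. Hence

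$$P(S)-e^\epsilon P'(S)\ge(1-e^{-h})\Pr[Z>b],\qquad b=\frac{\epsilon+h}{r}-\frac r2. \tag{11}$$

In case 1, take $h=1$. Then $b<1.22$ and $\Pr[Z>b]>0.11$, so (11) exceeds $0.06>\delta$.

In case 2, take $h=1/L$. Then $b^2/2=L-2\ln L+o(1)$. Since $\Pr[Z>b]\sim e^{-b^2/2}/(b\sqrt{2\pi})$, the lower bound in (11) is $(1+o(1))\,\delta\sqrt{L/(4\pi)}>\delta$.

In case 3, $m^2=1/(2q\ln(2/q))\to\infty$. For $S=\{o_1>a+\Delta/2\}$ we have $P(S)\ge(1-o(1))q$ and $P'(S)\le e^{-m^2/8}=o(q)$. This contradicts (2). ∎

Case 1 is among the experimental settings of [1]. Case 2 satisfies (10) with $\gamma\to0$, so no absolute constant in place of "$\ll1$" makes the original statement true. It also shows that the limit on $\epsilon$ imposed by (8) at $q=1$ has the correct order, $\ln L$. Case 3 violates only the condition $\epsilon\le qT$ of Theorem 1. We do not claim that (7) and (8) describe the exact set on which (1) is valid.

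The argument in [1] misses these cases because it drops a positive Taylor remainder and then weakens a sufficient condition. Under (1), its tail bound would require $L\le L-\epsilon/2+\epsilon^2/(16L)$, which is false throughout (10).

### 4.3 Noise Calculation for All Parameters

For the visible model, Lemma 2 alone is enough.

**Theorem 2.** *In both models, and for all $\epsilon,\delta,q,T$, the STD*

$$\sigma=\frac{\Delta\sqrt{(2qT+L)(L+\epsilon/2)}}{\epsilon} \tag{12}$$

*guarantees $(\epsilon,\delta)$-LDP. The STD (1) does so in both models whenever*

$$T\ln\!\Big(1-q+q\,e^{(L+\epsilon/2)/(qT)}\Big)\le L+\ln(2eL/\epsilon). \tag{13}$$

*Proof.* Take $\lambda=2L/\epsilon$ and $y=\lambda(\lambda+1)\Delta^2/(2\sigma^2)$. In the visible model, the two moments equal $1-q+q\,\mathbb ER^p$ for $p=\lambda+1$ and $p=-\lambda$. In the mixture model they are at most these values, by convexity of $x^p$, as in [6]. By (3), we may take $B=1+q(e^y-1)$.

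Under (12), $y=2L/(2qT+L)<2$. Comparing power series gives $e^y-1\le y/(1-y/2)=L/(qT)$, so $B^T\le e^L$.

Under (1), $y=(L+\epsilon/2)/(qT)$, and (13) says that $B^T\le e\lambda e^L$.

In either case, (6) is at most $\delta$. ∎

The ratio of (12) to (1) tends to $1$ as $\epsilon/L$ and $L/(qT)$ tend to $0$. Condition (13) holds, for example, at the experimental setting $\epsilon=4$, $\delta=10^{-3}$, $q=0.6$, $T=200$ of [1], where its two sides are about $9.04$ and $9.15$.

## 5 Performance Analysis for UDP

For completeness, we record the convergence bound that follows from (1). The argument is the standard one under the Polyak–Łojasiewicz condition [15], and we claim no novelty for it. As in [1, Appendix B], the weights are equal and clipping is ignored:

$$\boldsymbol w^{t+1}=\boldsymbol w^t+\frac1K\sum_{i\in\mathcal K}\big(\mathbf n_i-\eta\nabla F_i(\boldsymbol w^t)\big).$$

Here $\mathcal K$ is the chosen set, and $\mathbf n_i\sim\mathcal N(0,\sigma_i^2\mathbf I_d)$ with $\sigma_i$ given by (1) for $(\epsilon_i,\delta_i)$.

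**Proposition 2.** *Let $U\ge2$, and let $F=\frac1U\sum_iF_i$ be $L_F$-smooth with minimum $F^*$. Suppose that $\|\nabla F\|^2\ge2\mu(F-F^*)$ with $0<\mu\le L_F$, that $\frac1U\sum_i\|\nabla F_i-\nabla F\|^2\le\varepsilon$, and that $0<\eta\le1/L_F$. Put $\tau=\eta L_F(2-\eta L_F)$ and $A=1-\mu\tau/L_F$. Then*

$$\mathbb EF(\boldsymbol w^T)-F^*\le A^T\big(F(\boldsymbol w^0)-F^*\big)+(1-A^T)\frac{L_F^2V}{2\mu\tau}, \tag{14}$$

*where*

$$V=\frac{2dT\Delta^2}{U^2}\sum_{i=1}^U\frac{\ln(1/\delta_i)}{\epsilon_i^2}+\frac{\eta^2\varepsilon(U-K)}{K(U-1)}.$$

*Proof.* Given $\boldsymbol w^t$, the step has mean $-\eta\nabla F(\boldsymbol w^t)$ and total variance at most $V$. The first term of $V$ is the noise variance $\frac d{KU}\sum_i\sigma_i^2$, and the second bounds the variance of a mean sampled without replacement. Smoothness and the gradient condition give

$$\mathbb E\big[F(\boldsymbol w^{t+1})\mid\boldsymbol w^t\big]-F^*\le A\big(F(\boldsymbol w^t)-F^*\big)+L_FV/2.$$

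Since $0\le A<1$, summing the geometric series gives (14). ∎

The two error terms in (14) are $d/(K\tau)$ and $1/(U\tau)$ times those of [1, Theorem 2]. That theorem therefore follows when $d\le K\tau$, with $\varepsilon$ bounding the squared deviations as in its proof. For larger $d$ its constants are too small, because (14) is an equality when every $F_i$ equals $L_F\|\boldsymbol w\|^2/2$, $\mu=L_F$ and $\varepsilon=0$.

## 6 Conclusion

The identity (5) controls both moments of the sampled Gaussian mechanism: a covariance inequality orders them, and Hölder's inequality bounds the larger one. This yields the calibration of [1] with its exact constant under (7) and (8). The unrestricted statement is false, and (12) replaces it for all parameters. It remains open to describe in closed form the exact set of parameters for which (1) is valid.
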